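# Exponential lower bounds for day-to-day congestion pricing on parallel routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Day-to-day congestion pricing with elastic Poisson demand leads to an average-cost Markov decision process whose state is a single integer. Gehlot, Honnappa and Ukkusuri solve it by truncating and aggregating demand levels, and suggest aggregating routes as well. This paper determines the worst-case limits of such methods. Our instances have $R$ parallel routes, two toll values, and convex two-segment travel times with a steep second segment. The data are written in binary and occupy $L$ bits. For every fixed $\rho\in(0,1)$, approximating the optimal cost within a factor $2^{L^{1-\rho}}$ is EXPTIME-hard. So is computing one day's tolls under a stationary policy with that guarantee. When the largest mean demand $\Lambda$ is at most $4^R$, the deterministic time complexity of both tasks is $2^{\Theta(R)}$, up to polynomial factors in $L$. This needs no unproved complexity assumption. For any fixed approximation factor, we also give explicit networks on which every deterministic stationary policy achieving it uses a constant fraction of all $2^R$ toll vectors. Such a policy must distinguish $\Omega(\Lambda/\log\Lambda)$ demand levels, while $O(\Lambda)$ levels suffice on these networks.

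## 1 Introduction

A toll affects today's route choices and, through the conditions that travelers experience, tomorrow's traffic. Day-to-day pricing models capture both effects. Rambha and Boyles (2016) formulated an average-cost Markov decision process (MDP) for stochastic route choice with fixed demand. Gehlot et al. (2018) let the demand be Poisson, with a mean inversely proportional to the previous day's total system travel time. They established Bellman's equation under an inequality on the parameters, and computed policies by truncation and state aggregation. Their running times grew quickly with the number of routes, and they proposed route aggregation as a possible remedy.

Known hardness results for tolls mostly concern static problems on networks with a complicated topology (Hoefer et al., 2008; Harks et al., 2015). For instance, minimizing the number of tollbooths is NP-hard to approximate within 1.1377, but is polynomially solvable on series-parallel networks (Basu et al., 2015). In stochastic control, EXPTIME-hardness is known for queueing networks (Papadimitriou and Tsitsiklis, 1999) and propositional planning (Littman, 1997). Both have high-dimensional states.

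Closer to our setting are models with one counter. Countdown games are EXPTIME-complete (Jurdziński et al., 2008), and expected termination times of one-counter MDPs are NP-hard to approximate (Brázdil et al., 2012). These models come with a finite control whose transitions can be chosen freely. Lower bounds for controllers with few actions are also known for linear systems (Nair and Evans, 2004; Saldi et al., 2013). To our knowledge, no lower bound of either kind was known for the pricing model of Gehlot et al.

That model looks much easier than those above. It has no finite control. Every transition is Poisson, its mean is monotone in the demand, and the tolls act only through a Wardrop equilibrium. Can it be solved without a table indexed by all demand levels and all toll vectors? Can a much smaller table at least give a rough approximation? In the worst case, both answers are no. With $R$, $L$ and $\Lambda$ as in the abstract, our contributions are the following.

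- On parallel routes with two toll values and convex two-segment travel times, approximation within $2^{L^{1-\rho}}$ is EXPTIME-hard. It requires deterministic time $2^{\Omega(R)}$, even when $\Lambda\le 4^R$ (Proposition 4). A factor $2^{O(L)}$ is trivial, and time $2^{O(R)}L^{O(1)}$ suffices on this class (Proposition 1).
- Explicit networks in this class force every approximately optimal deterministic stationary policy to use more than $2^{R-5}$ toll vectors and $\Omega(\Lambda/\log\Lambda)$ aggregated states (Proposition 3).
- Approximating the optimal cost within $2^{L^{1-\rho}}$ remains NP-hard when $\Lambda\le L^2$ (Proposition 5).

The hard instances have very steep second segments, and their capacities are specified to a small fraction of a traveler. We make no claim about affine travel times or about fine approximations of quartic Bureau of Public Roads (BPR) functions.

Section 2 states the problem. Section 3 gives the upper bound and the construction, and Section 4 derives the lower bounds. Section 5 concludes. The appendices contain the equilibrium calculation and an encoding of Turing machines.

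## 2 Problem statement

We use the model of Gehlot et al. (2018), with one origin-destination pair joined by $R$ parallel routes.

### 2.1 State and action spaces

The state is the day's demand $x\in\{0,1,2,\ldots\}$. After observing it, the agency chooses a toll $u_r$ for each route from a menu of $m$ positive values. The smallest value is $\tau^{\min}$.

### 2.2 Total system travel time

Route $r$ has a continuous, strictly increasing, piecewise linear travel time $c_r$, with $c_r(0)>0$. Flow is divisible and is in Wardrop equilibrium. Thus the route flows $y_r\ge0$ sum to $x$, and there is a number $w$ with $c_r(y_r)+u_r\ge w$ for all $r$, with equality on used routes. Gehlot et al. define the total system travel time as
$$
T(x,u)=\sum_r\bigl(c_r(y_r)+u_r\bigr)=\sum_r\max\{w,\;c_r(0)+u_r\}.
$$
This is defined for all real $x\ge0$. It is nondecreasing in $x$, since each equilibrium flow is. Section 4.4 considers other cost functions.

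### 2.3 Transition probabilities and costs

The next demand $X$ is Poisson with mean $\upsilon(x,u)=\theta/T(x,u)$, where $\theta>0$. We write $p_{xy}(u)$ for the transition probabilities. The cost per time step is $g(x,u)=E\,T(X,u)$. Put
$$
T_{\min}=\sum_r\bigl(c_r(0)+\tau^{\min}\bigr),\qquad \Lambda=\theta/T_{\min}.
$$
Then $\Lambda$ is the largest possible mean demand.

### 2.4 Objective

A *policy* $\mu$ is a map from demands to toll vectors. Its long-run average cost is $J_\mu$, and $\lambda^*=\inf_\mu J_\mu$. Since $p_{x0}(u)\ge e^{-\Lambda}$, each policy has a unique stationary distribution $\pi$, and $J_\mu$ is the expectation of $g(x,\mu(x))$ under $\pi$.

An instance lists $\theta$, the toll menu, and the intercepts, breakpoints and slopes of the $c_r$. These are rational numbers in binary, of total length $L$. An instance is *simple* if its menu is $\{1,2\}$ and every $c_r$ is convex with two segments. For a factor $\Gamma\ge1$, we consider two tasks for a deterministic algorithm.

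- **Value task.** Output a number in $[\lambda^*,\Gamma\lambda^*]$.
- **Policy task.** Given the instance and a demand $x$, output a toll vector $\mu(x)$, in such a way that the resulting policy satisfies $J_\mu\le\Gamma\lambda^*$. We measure running time only on demands $x\le\Lambda$.

We have $T(x,u)\le G_0(1+x)$ for an easily computed $G_0=2^{O(L)}$. Hence $T_{\min}\le g\le G$, where $G=G_0(1+\Lambda)$. Both tasks are therefore trivial for some factor $2^{O(L)}$.

## 3 Solution methodology

### 3.1 Bellman's optimality condition and truncation

We begin with the upper bound. It uses the standard reduction of Ross (1968) to a discounted problem, and needs no inequality on the parameters.

**Proposition 1.** *For every instance, Bellman's equation has a bounded solution and an optimal policy exists. For $\varepsilon\in(0,1)$, both tasks can be performed with factor $1+\varepsilon$ in time polynomial in $\Lambda$, $m^R$, $L$ and $\log(1/\varepsilon)$. The policy can be taken constant above a level $x^{\max}=O(\Lambda+L+\log(1/\varepsilon))$.*

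*Proof.* Let $\delta=2^{-\lceil2\Lambda\rceil}\le e^{-\Lambda}$ and $\tilde p_{xy}=p_{xy}-\delta\mathbf 1\{y=0\}$. The equation
$$
V(x)=\min_u\Bigl[g(x,u)+\sum_y\tilde p_{xy}(u)V(y)\Bigr]
$$
is a sup-norm contraction with modulus $1-\delta$. Its bounded solution lies in $[0,G/\delta]$. Adding $\delta V(0)$ to both sides gives Bellman's equation. Thus $\lambda^*=\delta V(0)$, and a minimizing policy $\mu^*$ is optimal. In the same way, $J_\mu=\delta V_\mu(0)$, where $V_\mu$ solves the equation with $u=\mu(x)$.

Let $\zeta=\varepsilon T_{\min}\delta/(1+G)$. For any Poisson variable $X$ with mean at most $\Lambda$,
$$
E[(1+X)\mathbf 1\{X>x^{\max}\}]\le2^{-x^{\max}}E\,4^X\le2^{-x^{\max}}e^{3\Lambda}.
$$
For a suitable $x^{\max}$ of the stated size, we can therefore compute rational data on $\{0,\ldots,x^{\max}\}$ with the following properties:

- $0\le\hat p\le\tilde p$, and each row loses mass at most $\zeta$;
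- $|\hat g-g|\le\zeta$ and $0\le\hat g\le g$.

This takes the stated time, since $T$ can be evaluated by sorting breakpoints. A linear program with $(x^{\max}+1)m^R$ constraints gives the solution $\hat V$ of the truncated equation and a minimizing policy $\hat\mu$. Extend $\hat\mu$ by any constant.

For any policy $\mu$, subtracting its two linear equations gives
$$
0\le V_\mu-\hat V_\mu\le(\zeta+\zeta G/\delta)/\delta\qquad\text{on }\{0,\ldots,x^{\max}\}.
$$
Apply this to $\mu^*$ and to $\hat\mu$. We obtain $\delta\hat V(0)\le\lambda^*\le J_{\hat\mu}\le\delta\hat V(0)+\varepsilon T_{\min}$. Since $T_{\min}\le\lambda^*$, the result follows. ∎

In particular, both tasks can always be performed in time exponential in a polynomial of $L$.

### 3.2 A game played with tolls

The lower bounds come from embedding the following game in a network.

**Definition 1.** A *game* consists of integers $n\ge0$, $s\ge2n+1$ and $\alpha_0,\ldots,\alpha_s\ge0$, with $\alpha_r\ge1$ for $r>n+1$. Its *positions* are $0,\ldots,2^n-1$, and $q^\circ=2^n-1$. A vector $v\in\{0,1\}^s$ has
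$$
\text{coin }v_1,\qquad\text{source }\sum_{i=0}^{n-1}2^iv_{2+i},\qquad\text{target }\sum_{i=0}^{n-1}2^iv_{n+2+i}.
$$
It is a *move* if $\sum_{r=1}^s\alpha_rv_r=\alpha_0$. A *safe strategy* on a nonempty set $Q$ of positions assigns to each $(q,\chi)\in Q\times\{0,1\}$ a move with source $q$, coin $\chi$ and target in $Q$.

The network has one main road and many small side roads. A low toll opens a side road, so the open capacity is a subset sum chosen by the agency. The high digits of the demand hold the position, and its parity supplies the coin. The open capacity matches the demand closely only if the tolls describe a move. In that case the small remaining overflow sends tomorrow's mean demand to the target position.

Any other choice starts a two-day cycle of low demand and overload. We make recovery from this cycle much rarer than any relevant sequence of coins, but much likelier than a Poisson fluctuation that corrupts the position. This comparison of exponentially small escape rates is in the spirit of Freidlin and Wentzell (1984).

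### 3.3 The network

Fix a game, an integer $\Gamma\ge2$ and an integer $\ell\ge3$. Put $\bar\alpha=\sum_{r=0}^s\alpha_r$ and
$$
R=s+\ell,\qquad K=64R\,\Gamma(\bar\alpha+1),\qquad h=2^{\ell-3},\qquad M=2^{10}8^nRh,\qquad B=h^2/M.
$$
Here $K$ will be the steep slope, $M$ the demand scale, and $B$ the scale of the escape exponents.

**Assumption 1.** $B\ge2^{n+7}\ln(KM)$.

This holds for all large $\ell$, because $B=2^{\ell-13}/(8^n(s+\ell))$. We assume it for the rest of Section 3. It implies
$$
B\ge\max\{1000,\,2^n+1\},\qquad h\ge2^{10}8^n,\qquad M\le h^2,\qquad KM\le e^{B/2^{n+7}}.\tag{1}
$$

**Demand ranges.** Let $d=8h=2^\ell$ and $A=M-h-2^nd$. Divide the states into
$$
S_-=\{x<A\},\qquad S_0=\{A\le x<M-h\},\qquad S_+=\{x\ge M-h\}.
$$
A demand $x\in S_0$ has *position* $\lfloor(x-A)/d\rfloor$ and *coin* $(x-A)\bmod2$. The center of position $q$ is $\bar x_q=A+qd+4h$. In particular, $\bar x_{q^\circ}=M-5h$. Since $M-A+h\le10\cdot2^nh\le M/(6R)$, we have
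$$
A-h\ge M\Bigl(1-\frac1{6R}\Bigr)\ge\frac M2.\tag{2}
$$

**Routes.** Route $0$ is the main road, and routes $1,\ldots,R-1$ are side roads. Set $\alpha_r=0$ for $r>s$. Define weights by
$$
\omega_1=1,\qquad\omega_{s+i}=2^i\ \ (1\le i<\ell),\qquad\omega_{2+i}=2^id\ \text{ and }\ \nu_{n+2+i}=2^i\ \ (0\le i<n).
$$
All other $\omega_r$ and $\nu_r$ are zero. The nonzero $\omega_r$ are exactly the powers of two below $2^nd$. Put
$$
T^\circ=3R-\tfrac12,\qquad\theta=MT^\circ,\qquad\kappa=T^\circ/M.
$$
By (2),
$$
\kappa<\kappa(M-\bar x_q)<\tfrac12\qquad\text{for every position }q.\tag{3}
$$
The capacities are
$$
a_0=A-\frac{2\alpha_0+\kappa(M-\bar x_0)}K,\qquad a_r=\omega_r+\frac{2\alpha_r+\kappa d\nu_r-1}K\quad(r\ge1).
$$
They are positive, because every side road has $\omega_r\ge1$ or $\alpha_r\ge1$. Their sum $C$ satisfies
$$
|C-(M-h-1)|\le(2\bar\alpha+R)/K\le\tfrac12.\tag{4}
$$
The toll menu is $\{1,2\}$, and the travel times are
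$$
c_r(y)=b_r+\max\{\sigma y,\;K(y-a_r)\},\qquad\sigma=\frac\kappa{2M},\qquad b_0=\tfrac12,\qquad b_r=1\ \ (r\ge1).
$$

This instance is simple, and it has $L=O(R\log(KM))$. Since $T_{\min}=2R-\frac12$, inequality (1) gives
$$
M\le\Lambda\le2M\le4^R.\tag{5}
$$
The slope ratio $K/\sigma$ exceeds $4$. Hence each $c_r$ is a (very coarse) two-segment interpolant of some quartic BPR function.

For a toll vector $u$, write $z_r=2-u_r\in\{0,1\}$ and
$$
\Phi(x,u)=K\Bigl(x-a_0-\sum_{r\ge1}a_rz_r\Bigr)-\sum_{r\ge0}z_r.
$$
The next lemma is proved in Appendix A.

**Lemma 1.** *For every $x\ge0$ and every $u$, the following hold.*

*(a) If $\kappa\le\Phi\le\frac12$, then $T=T^\circ+\Phi$. If $\Phi\le\kappa$, then $T\le T^\circ+\kappa$. If $\Phi\ge\frac12$, then $T\ge3R$.*

*(b) $K(x-C)^+\le T(x,u)\le4R+RK(x-C)^+$.*

### 3.4 Transition probabilities in the network

Substituting the capacities into $\Phi$ gives
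$$
\Phi(x,u)=I(x,u)+\kappa(M-\bar x_{q'}),\tag{6}
$$
where $q'$ is the target of $(z_1,\ldots,z_s)$ and
$$
I(x,u)=K\Bigl(x-A-\sum_{r\ge1}\omega_rz_r\Bigr)+2\Bigl(\alpha_0-\sum_{r\ge1}\alpha_rz_r\Bigr)-z_0.
$$
For an integer demand $x$, the number $I$ is an integer. We say that $u$ *matches* $x$ if $I(x,u)=0$. Since $K$ is even and exceeds $2\bar\alpha+1$, this happens exactly when
$$
z_0=0,\qquad x=A+\sum_{r\ge1}\omega_rz_r,\qquad(z_1,\ldots,z_s)\text{ is a move}.
$$
We will use three consequences.

1. A toll vector matches at most one demand.
2. For $x\in S_0$, the matching toll vectors correspond to the moves whose source and coin are the position and coin of $x$.
3. For every $u$, we have $I<0$ on $S_-$ and $I>0$ on $S_+$.

**Lemma 2.** *Let $X$ be the demand that follows state $x$ and action $u$.*

*(a) If $I<0$, then $\Pr(X\in S_+)\ge1-e^{-B/2}$. If $I>0$, then $\Pr(X\in S_-)\ge1-e^{-B/2}$.*

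*(b) If $x\in S_-$ and all tolls equal $2$, then $\Pr(X=M-h-2)\ge e^{-2B}$.*

*(c) If $u$ matches $x$ and has target $q'$, then*
$$
\begin{aligned}
\Pr(|X-\bar x_{q'}|>4h-2)&\le2e^{-9B/2},\\
\Pr(X=\bar x_{q'}+\chi)&\ge e^{-B/2^{n+6}}&&\text{for }\chi\in\{0,1\},\\
\Pr(X=k)&\ge e^{-13B/64}&&\text{for integers }k\text{ with }|k-\bar x_{q'}|\le h/4.
\end{aligned}
$$

*Proof.* A Poisson variable is stochastically increasing in its mean $\upsilon$. For $t\ge0$, it satisfies the standard bounds (Boucheron et al., 2013, Chapter 2)
$$
\Pr(X\le\upsilon-t)\le e^{-t^2/(2\upsilon)},\qquad\Pr(X\ge\upsilon+t)\le e^{-t^2/(2(\upsilon+t/3))}.\tag{7}
$$
From $k!\le e\sqrt k\,(k/e)^k$ and $\ln(k/\upsilon)\le k/\upsilon-1$, we also get, for $1\le k\le M$,
$$
\Pr(X=k)\ge\frac{e^{-(k-\upsilon)^2/\upsilon}}{e\sqrt k}\ge\exp\Bigl(-\frac{(k-\upsilon)^2}\upsilon-\frac B{2^{n+7}}\Bigr).\tag{8}
$$
The last step uses $e\sqrt k\le M$ and (1).

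(a) Suppose $I<0$. Then $\Phi<0$ by (3) and (6). Lemma 1 gives $\upsilon\ge M^2/(M+1)\ge M-1$. Apply the first bound in (7) with mean $M-1$ and $t=h$.

Suppose $I>0$. Then $\Phi>1$, so $\upsilon\le MT^\circ/(3R)=M(1-1/(6R))\le A-h$ by (2). Apply the second bound with mean $A-h$ and $t=h$.

(b) When all tolls equal $2$, we have $T\ge\sum_r(b_r+2)=T^\circ$. Hence $M-1\le\upsilon\le M$. Since $(h+2)^2/(M-1)\le3B/2$, the claim follows from (8).

(c) Put $j=M-\bar x_{q'}\le9\cdot2^nh$. By (3), (6) and Lemma 1, we have $T=T^\circ+\kappa j$. Therefore
$$
\upsilon=\frac{M^2}{M+j}=\bar x_{q'}+\frac{j^2}{M+j},\qquad0\le\frac{j^2}{M+j}\le\frac{81h}{2^{10}2^nR}\le\frac h{2^{n+4}}.
$$
In particular, $M/2\le\upsilon\le M-h$. The event in the first bound implies $|X-\upsilon|\ge3h$, so (7) applies.

For $k=\bar x_{q'}+\chi$, we have $|k-\upsilon|\le h/2^{n+4}$, and so $(k-\upsilon)^2/\upsilon\le B/2^{n+7}$. For $|k-\bar x_{q'}|\le h/4$, we have $|k-\upsilon|\le5h/16$, and so $(k-\upsilon)^2/\upsilon\le25B/128$. The last two bounds now follow from (8). ∎

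### 3.5 Average cost in the network

We first record an elementary bound on stationary probabilities.

**Lemma 3.** *Let a Markov chain have stationary distribution $\pi$, and let $D$ be a set of states. Suppose that from each state in $D$, the chain leaves $D$ within $t$ steps with probability at least $p_{\rm out}>0$. Suppose that from each other state, it enters $D$ in one step with probability at most $p_{\rm in}$. Then $\pi(D)\le t\,p_{\rm in}/p_{\rm out}$.*

*Proof.* In the stationary chain,
$$
\Pr(X_k\in D,\,X_{k+1}\notin D)=\Pr(X_k\notin D,\,X_{k+1}\in D)\le p_{\rm in}.
$$
A union bound over $k<t$ gives $\pi(D)\,p_{\rm out}\le t\,p_{\rm in}$. ∎

In the stationary chain, tomorrow's demand also has law $\pi$. Lemma 1(b) holds for every $u$, so every policy satisfies
$$
K\,E_\pi(X-C)^+\le J_\mu\le4R+RK\,E_\pi(X-C)^+.\tag{9}
$$

**Lemma 4.** *Suppose that under $\mu$, from every state in $S_0$, the chain leaves $S_0$ within $2^n+1$ days with probability at least $e^{-B/4}$. Then $\pi(S_+)\ge1/3$ and $J_\mu>10R\Gamma$.*

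*Proof.* By Lemma 2(a), the chain enters $S_0$ from outside with probability at most $e^{-B/2}$, whatever the tolls. Lemma 3 and (1) give $\pi(S_0)\le Be^{-B/4}\le0.1$. Using Lemma 2(a) again,
$$
\pi(S_+)\ge0.9\,\pi(S_-)\ge0.9\,(0.9-\pi(S_+)).
$$
Thus $\pi(S_+)\ge1/3$. By (4), we have $x-C\ge\frac12$ on $S_+$. Hence (9) gives $J_\mu\ge K/6>10R\Gamma$. ∎

We can now relate the game to the pricing problem.

**Proposition 2.** *Under Assumption 1, the following hold.*

*(a) If the game has a safe strategy on a set containing $q^\circ$, then $\lambda^*\le5R$.*

*(b) If $J_\mu\le10R\Gamma$, then there is a nonempty set $Q$ of positions such that $\mu(\bar x_q+\chi)$ matches $\bar x_q+\chi$ for all $(q,\chi)\in Q\times\{0,1\}$. The corresponding moves form a safe strategy on $Q$.*

*Proof.* (a) Let $Q\ni q^\circ$ carry a safe strategy, and put
$$
\mathcal G=\{x:\ |x-\bar x_q|\le4h-2\text{ for some }q\in Q\}\subseteq S_0.
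$$
Define a policy $\mu$ as follows.

- On $\mathcal G$, use the matching toll vector of the move prescribed by the strategy.
- On $S_-$, set all tolls to $2$.
- Elsewhere, use any toll vector with $u_0=1$. This makes $I$ odd, and hence nonzero.

By Lemma 2(c), the chain leaves $\mathcal G$ in one step with probability at most $2e^{-9B/2}$.

Now start outside $\mathcal G$. By Lemma 2(a), the chain is in $S_-$ within two days with probability at least $1/4$: it passes through $S_+$ first if necessary. From $S_-$, Lemma 2(b) takes it to
$$
M-h-2=\bar x_{q^\circ}+4h-2\in\mathcal G
$$
with probability at least $e^{-2B}$. Apply Lemma 3 to the complement of $\mathcal G$, with $t=3$. This gives
$$
\pi(\mathcal G^c)\le24e^{-5B/2}\le e^{-2B}.\tag{10}
$$
By (4), every $x\in\mathcal G$ is at most $C$. Also, $\pi$ is a mixture of Poisson laws with means at most $2M$, so $E_\pi X^2\le9M^2$. The Cauchy–Schwarz inequality gives $E_\pi(X-C)^+\le3Me^{-B}$. By (9) and (1),
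$$
J_\mu\le4R+3RKMe^{-B}\le5R.
$$

(b) Call a pair $(q,\chi)$ *failed* if $\mu(\bar x_q+\chi)$ does not match $\bar x_q+\chi$. Every other pair determines a move with source $q$ and coin $\chi$, and hence a next position. Let $Q$ be the set of positions from which no finite sequence of coins leads to a failed pair. If $Q$ is nonempty, it has the required properties.

Suppose that $Q$ is empty. From any position, a shortest sequence leading to a failed pair repeats no position. It therefore has at most $2^n$ coins.

Start the chain at $x\in S_0$. If $\mu(x)$ does not match $x$, the chain leaves $S_0$ at once with probability at least $1/2$. Otherwise, take a shortest sequence from the target of $\mu(x)$. By Lemma 2(c), the chain visits the corresponding demands $\bar x_q+\chi$, in order, with probability at least
$$
\bigl(e^{-B/2^{n+6}}\bigr)^{2^n}=e^{-B/64}.
$$
It then leaves $S_0$ with probability at least $1/2$. Since $\frac12e^{-B/64}\ge e^{-B/4}$, Lemma 4 gives $J_\mu>10R\Gamma$. This is a contradiction. ∎

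## 4 Lower bounds

### 4.1 Number of aggregated states and routes

The smallest game already limits what aggregation can achieve.

**Proposition 3.** *Fix an integer $\Gamma\ge2$. For all sufficiently large $R$, there is a simple instance with $R$ routes and $L=O(\Lambda)$ that has the following property. Every policy with $J_\mu\le\Gamma\lambda^*$ assigns pairwise different toll vectors to more than*
$$
2^{R-5}\ \ge\ \frac{\Lambda}{2^{12}\log_2\Lambda}
$$
*consecutive demand levels.*

*Proof.* Take $n=0$, $s=1$, $\alpha_0=\alpha_1=0$ and $\ell=R-1$. Assumption 1 holds for large $R$. There is one position, and each coin is a move. So $\lambda^*\le5R$ by Proposition 2(a).

Suppose that $\mu(k)$ does not match $k$, for some integer $k$ with $|k-\bar x_0|\le h/4$. Start at any $x\in S_0$. Either $\mu(x)$ does not match $x$, or the next demand equals $k$ with probability at least $e^{-13B/64}$. In both cases, the chain leaves $S_0$ within two days with probability at least $\frac12e^{-13B/64}\ge e^{-B/4}$. Lemma 4 gives $J_\mu>10R\Gamma>\Gamma\lambda^*$.

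A policy with $J_\mu\le\Gamma\lambda^*$ must therefore match all $h/2+1>2^{R-5}$ of these demands. No toll vector matches two of them. Finally, $M=2^6R\,2^R$, so (5) gives $R\le\log_2\Lambda$ and $\Lambda\le2^7R\,2^R$. Also, $L=O(R^2)=O(\Lambda)$. ∎

Consider any aggregation of states that assigns one toll vector to each class of demands. To achieve factor $\Gamma$ on these instances, it needs $\Omega(\Lambda/\log\Lambda)$ classes, whether or not the classes are intervals. By Proposition 1, $O(\Lambda)$ classes suffice. Similarly, dividing the routes into $R'$ groups with a common toll in each group leaves $2^{R'}$ toll vectors. This can achieve factor $\Gamma$ only if $R'\ge R-4$.

### 4.2 Computational time and the number of routes

We next consider arbitrary deterministic algorithms, with time measured on a multitape Turing machine. Let $\mathsf E=\mathrm{DTIME}(2^{O(N)})$. The following lemma is proved in Appendix B.

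**Lemma 5.** *Fix a language $Y\in\mathsf E$. From a word $\xi$ of length $N$, one can construct in polynomial time two games in which $n$, $s$ and $\log(\bar\alpha+1)$ are $O(N)$, with the following properties.*

*(a) In both games, the set carrying any safe strategy contains $q^\circ$.*

*(b) The first game has a safe strategy if and only if $\xi\in Y$.*

*(c) The second game always has a safe strategy. It has a designated variable whose value, in the move that any safe strategy assigns to $(q^\circ,0)$, is $1$ if and only if $\xi\in Y$.*

We now state the main result.

**Proposition 4.** *There is an absolute constant $\gamma>0$ such that the following holds for every fixed $\rho\in(0,1)$. On simple instances with $\Lambda\le4^R$, the value task and the policy task with factor $2^{L^{1-\rho}}$ are both EXPTIME-hard. No deterministic algorithm performs either task in time $2^{\gamma R}L^{O(1)}$.*

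*Proof.* Fix $Y\in\mathsf E$ and an integer $k\ge1$ with $(k+1)(1-\rho)<k$. Given a word $\xi$ of length $N$, apply the construction of Section 3.3 to either game of Lemma 5, with
$$
\Gamma=2^{N^k},\qquad\ell=4n+N.
$$
Then $B=2^{n+N-13}/R$, while $R=O(N)$ and $\ln(KM)=O(N^k)$. So Assumption 1 holds for large $N$. The finitely many shorter words can be handled by a table.

The construction takes polynomial time, and $\Lambda\le4^R$ by (5). We have $R\le C_YN$, where $C_Y$ depends only on $Y$. We also have $L=O(N^{k+1})$, so $2^{L^{1-\rho}}\le\Gamma$ for large $N$.

For the value task, use the first game. If $\xi\in Y$, Proposition 2(a) shows that the output is at most $5R\Gamma$. If $\xi\notin Y$, there is no safe strategy. Proposition 2(b) then shows that the output is at least $10R\Gamma$. Thus the output decides whether $\xi\in Y$.

For the policy task, use the second game. Here $\lambda^*\le5R$, so the algorithm's policy has $J_\mu\le5R\Gamma$. By Proposition 2(b) and Lemma 5(a), the toll vector $\mu(\bar x_{q^\circ})$ describes the move of a safe strategy at $(q^\circ,0)$. By Lemma 5(c), its toll on the designated route is $1$ exactly when $\xi\in Y$. Thus one query, at the demand $\bar x_{q^\circ}\le\Lambda$, decides whether $\xi\in Y$.

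Every language in EXPTIME reduces to a language in $\mathsf E$ by padding. Hence both tasks are EXPTIME-hard.

Finally, the time hierarchy theorem (Hartmanis and Stearns, 1965) provides a language $Y\in\mathsf E\setminus\mathrm{DTIME}(2^N)$. Set $\gamma=1/(2C_Y)$. An algorithm with running time $2^{\gamma R}L^{O(1)}$ would decide $Y$ in time $2^{N/2}N^{O(1)}$, which is impossible. ∎

On the same instances, Proposition 1 achieves factor $2$ in time $2^{O(R)}L^{O(1)}$. Thus, even if one accepts an almost exponential loss, only the constant in the exponent of the running time can be improved. The bound for the policy task applies to every deterministic method that outputs a stationary policy, however that policy is represented.

### 4.3 Small demand

The previous instances have exponentially large demand. The problem remains hard when the truncated state space is small.

**Proposition 5.** *For every fixed $\rho\in(0,1)$, the value task with factor $2^{L^{1-\rho}}$ is NP-hard on simple instances with $\Lambda\le L^2$.*

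*Proof.* Take an instance of the NP-complete subset sum problem (Karp, 1972), of length $N$, with positive items $\alpha_2,\ldots,\alpha_s$ and target $\alpha_0$. Put $n=0$ and $\alpha_1=0$. This game has a safe strategy exactly when some subset has the target sum.

Choose $k\ge3$ with $(k+1)(1-\rho)<k$, and let $\Gamma=2^{N^k}$. For large $N$, Assumption 1 holds with some $\ell$ such that $2^\ell=O(N^{k+1})$. Then $R=O(N)$, $\Lambda=O(N^{k+2})$ and $N^k\le L=O(N^{k+1})$. For large $N$, it follows that $\Lambda\le L^2$ and $2^{L^{1-\rho}}\le\Gamma$. Proposition 2 separates the two cases as before. ∎

### 4.4 Other cost functions

Keep the demand law of Section 2.3. Propositions 3–5 remain true for two other natural costs.

The first is the same-day cost $T(x,u)$. Inequality (9) still holds, so the proofs are unchanged.

The second is the flow-weighted travel time $\sum_ry_rc_r(y_r)$, which excludes tolls. It lies between $x(w-2)$ and $xw$. For $x>0$, Appendix A shows that
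$$
K(x-C)/R\le w\le4+K(x-C)^+.
$$
Under the policy of Proposition 2(a), we have (10) and $E_\pi X^4\le(3M)^4$. Its average cost is therefore at most $8M+9KM^2e^{-B}\le9M$. Any policy with $\pi(S_+)\ge1/3$ has average cost at least
$$
\frac13\cdot\frac M2\Bigl(\frac K{2R}-2\Bigr)\ge5M\Gamma.
$$
Building the network with $2\Gamma$ in place of $\Gamma$ gives the required gap.

## 5 Conclusions and future directions

We have shown that day-to-day pricing with elastic Poisson demand can simulate exponential-time computation, using parallel routes, two toll values and two-segment travel times. On simple instances with $\Lambda\le4^R$, solving the full truncated problem is optimal up to the constant in the exponent. In the worst case, state aggregation saves at most a logarithmic factor, and grouping routes under common tolls saves at most four routes. A general guarantee for faster methods must therefore restrict the instances further.

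Two features of the construction suggest where to look. First, the steep segments let a fraction of one traveler change the next day's demand substantially. The complexity of the problem for affine travel times, or for exact BPR functions with a fixed exponent, is not settled here. Second, the proof uses the average-cost criterion to compare events on time scales of order $e^{\Theta(B)}$. Our results do not cover discounted costs or short planning horizons.

## Appendix A. Total system travel time in the network

*Proof of Lemma 1.* (a) Fix $u$ and a number $\phi\in[\kappa,\frac12]$. Call a route *open* if it is the main road or a side road with toll $1$. Let $k\ge1$ be the number of open routes, and put
$$
w=3-\frac{1/2-\phi}k\in\Bigl[\tfrac52+\phi,\;3\Bigr].
$$
Give each open route the flow $y_r=a_r+(w-b_r-u_r)/K$, and give the other routes no flow. Let $x_\phi$ be the total flow.

An open route has $b_r+u_r\le\frac52$, so $w-b_r-u_r\ge\kappa$. By (4), it also has $y_r\le2M$, so $\sigma y_r\le\kappa$. It is therefore on its steep segment, and $c_r(y_r)+u_r=w$. Every other route has cost $3\ge w$. Thus this flow is the equilibrium for demand $x_\phi$, and
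$$
T(x_\phi,u)=kw+3(R-k)=T^\circ+\phi.
$$
Since $\sum_r(b_r+u_r)=T^\circ-\sum_{r\ge0}z_r$, we also have
$$
K\Bigl(x_\phi-a_0-\sum_{r\ge1}a_rz_r\Bigr)=\sum_{r\text{ open}}(w-b_r-u_r)=T(x_\phi,u)-\sum_r(b_r+u_r)=\phi+\sum_{r\ge0}z_r.
$$
That is, $\Phi(x_\phi,u)=\phi$. The function $\Phi$ is strictly increasing in $x$, which proves the first assertion. The other two follow by comparing $x$ with $x_\kappa$ and $x_{1/2}$, because $T$ is nondecreasing in $x$.

(b) Summing $c_r(y_r)\ge K(y_r-a_r)$ over the routes gives the lower bound. For the upper bound, some route has $y_r\le a_r+(x-C)^+$. Since $\sigma\le K$ and $\sigma a_r\le1$, this route shows that
$$
w\le c_r(y_r)+u_r\le4+K(x-C)^+.
$$
Also, $b_r+u_r\le3$ on every route. Each of the $R$ terms of $T$ is therefore at most $4+K(x-C)^+$. ∎

For Section 4.4, note that when $x>C$, some route has $y_r\ge a_r+(x-C)/R$. That route is used, so $w\ge K(x-C)/R$.

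## Appendix B. Encoding machines as games

We use the theorem of Chandra et al. (1981) that $\mathsf E$ is the class of languages accepted by alternating Turing machines in linear space. Packing several equations into one subset sum equation is a standard device (Karp, 1972).

*Proof of Lemma 5.* Let $\mathcal A_1$ and $\mathcal A_0$ be linear-space alternating machines for $Y$ and its complement. We may assume that each configuration has two successors, which may coincide, and that halting configurations repeat themselves.

Encode a configuration of either machine in $O(N)$ bits, by listing the state and the tape cells with a head marker at each cell. Given a branching bit, a circuit with $O(N)$ gates computes the successor. Its behavior on strings that are not configurations will not matter.

**Positions and rules.** A position is a pair consisting of a binary clock and such a string. Let $k^*$ be one less than the largest clock value. With $O(N)$ clock bits, we can make $k^*$ exceed the number of configurations. The position $q^\circ$ has all its bits equal to $1$.

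Consider a circuit whose inputs are a position, a coin $\chi$ and a choice bit $\beta$. It outputs a target position and a flag, as follows.

1. At $q^\circ$, the target has clock $k^*$ and the initial configuration of $\mathcal A_\beta$ on $\xi$. The flag is $\beta$ in the first game and $1$ in the second.
2. At any other position with positive clock, the clock decreases by one and the string is replaced by a successor. The branching bit is $\beta$ in an existential state and $\chi$ otherwise. The flag is $1$.
3. At clock zero, the target is $q^\circ$. The flag is $1$ exactly when the state is accepting.

This circuit can be built from $O(N)$ NAND gates, with the target bits produced by distinct gates.

**The equation.** Introduce a variable for each input and each gate. For a gate with inputs $v_a,v_b$ and output $v_g$, introduce one further variable $v'_g$ and impose
$$
v_a+v_b+2v_g+v'_g=3.
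$$
This has a solution $v'_g\in\{0,1\}$ exactly when $v_g=1-v_av_b$. Impose also that the flag equals $1$.

Each side of each equation lies in $\{0,\ldots,5\}$. Multiply the equations by distinct powers of $6$ and add them. By uniqueness of base-$6$ expansions, the resulting equation $\sum_r\alpha_rv_r=\alpha_0$ is equivalent to the system. The choice bit and all gate variables have positive coefficients. Ordering the variables as in Definition 1 gives a game with $n$, $s$ and $\log(\bar\alpha+1)$ all $O(N)$. Its moves are exactly the evaluations of the circuit with flag $1$.

**Safe strategies.** Let $Q$ carry a safe strategy. From any position of $Q$ other than $q^\circ$, the clock decreases to zero and the play then reaches $q^\circ$. This proves (a).

Suppose that $Q$ contains a position other than $q^\circ$ whose string is a configuration. We claim that this configuration has an accepting computation tree, and argue by induction on the clock. At clock zero, the flag forces an accepting state. At a positive clock, $Q$ contains one successor of an existential configuration, both successors of a universal one, or the same halting configuration, in each case with a smaller clock. This proves the claim. Hence, if a safe strategy chooses $\beta$ at $(q^\circ,0)$, then $\mathcal A_\beta$ accepts $\xi$.

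Conversely, suppose that $\mathcal A_\beta$ accepts $\xi$, and that rule 1 gives flag $1$ for this $\beta$. Take $q^\circ$ together with all positions whose clock is some $k\le k^*$ and whose string is a configuration of $\mathcal A_\beta$ with an accepting tree of depth at most $k$. This set carries a safe strategy.

Exactly one of the two machines accepts $\xi$, and the first game permits only $\beta=1$ at $q^\circ$. This proves (b) and (c), with $\beta$ as the designated variable. ∎
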